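\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\X}{\mathbb{X}_C}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Kinf}{\mathcal{K}_\infty}
\newcommand{\tl}{\tilde l}
\DeclareMathOperator{\dist}{dist}

\title{Energy-optimal predictive control of discrete-time port-Hamiltonian systems:
A short proof of averaged practical stability under controllability assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Singh, Schaller, Faulwasser and Worthmann on energy-optimal model predictive control (MPC) of discrete-time SISO port-Hamiltonian systems with quadratic Hamiltonian and compact constraint sets. For long prediction horizons, the theorem bounds the time average of a $\Kinf$ function of the distance between the closed loop and a target set. We obtain the same bound under the same assumptions: existence of minimizers, continuity of the dissipation, reachability and cheap approximate invariance of the target set, and cost-controlled excursions around it. The proof compares each optimal prediction with one candidate of the same length and the same terminal state. It needs neither a measure turnpike theorem nor an interval turnpike lemma, and it involves only one horizon length. We also show that the assumed approximate invariance implies exact control invariance, which gives an explicit sufficient horizon and a finite-time estimate.
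\end{abstract}

\section{Introduction}\label{se:intro}
A port-Hamiltonian (pH) system comes with an energy balance: the energy supplied through its port is either stored or dissipated \cite{SJ14}. Minimizing the supplied energy therefore penalizes dissipation. Under suitable reachability conditions, optimal trajectories then remain for most of the horizon near the states at which nothing is dissipated. This turnpike behavior was established for linear systems in \cite{SPFWM21}, for nonlinear descriptor systems in \cite{Ka23}, and for discrete-time systems in difference and differential (DD) representation in \cite{Sa25}.

The theory of economic model predictive control (MPC) turns such open-loop information into closed-loop guarantees. Without terminal conditions, Gr\"une \cite[Section 4]{Gr13} bounds the average performance by prolonging an optimal trajectory by one cheap step and summing the resulting value function inequality. Practical asymptotic stability of an optimal steady state is proved in \cite{GS14}. For periodic regimes, the preferred state at the end of the horizon can spoil the closed loop, which motivates the multi-step scheme of \cite{MG16} and the discounted scheme of \cite{SHMA22}. A supply-rate objective for linear passive systems is treated in \cite{PMIF26}, using a terminal equality constraint.

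For energy-optimal output stabilization of nonlinear pH systems without terminal conditions, Singh, Schaller, Faulwasser and Worthmann \cite[Theorem 3.9]{SSFW26} obtain practical stability of a set $\Y$ in an averaged sense. Theirs is the only proof of this result that we know. It starts from a sublinear bound on the rotated value function, derives a weak measure turnpike theorem, and deduces that optimal trajectories spend $M$ consecutive steps near $\Y$. These steps are replaced by an excursion of $2M$ steps. The resulting candidate has length $N+M-1$, and monotonicity of the value function in the horizon is used to return to the prediction horizon $N$.

In this work, we prove the same theorem under the same assumptions (Assumptions \ref{as:exist}, \ref{as:cont}--\ref{as:tube} and \ref{as:exc} below) from two observations.
\begin{itemize}
\item[(i)] The input set is compact, so the approximate invariance assumed in \cite{SSFW26} already makes $\Y$ control invariant. The optimal cost is therefore bounded independently of $N$, and no sublinear growth rates have to be tracked.
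\item[(ii)] An excursion needs only its two endpoints to lie near $\Y$. One averaging inequality finds two such states exactly $2M-1$ steps apart. Joining them in $2M$ steps restores precisely the step lost by shifting the horizon.
\end{itemize}
The averaging inequality replaces both turnpike results, and the comparison of different horizons disappears. The idea of splicing in an excursion is taken from \cite{SSFW26}. The one-step prolongation and the final telescoping sum are standard, see \cite{Gr13,GR08}. Our contribution is to combine them through (i) and (ii).

The argument also settles a point that is passed over in \cite{SSFW26}. The proof there treats the optimal inputs as minimizers of the sum of the rotated stage costs. The energy-optimal objective contains the terminal energy as an additional term, and so has different minimizers in general, a distinction familiar from \cite{GS14}. Our candidate keeps the terminal state, and thus the proof applies to both controllers.

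Section \ref{se:prelims} describes the problem and Section \ref{se:main} contains the proof. Section \ref{se:example} gives an example in which the two controllers differ for every horizon $N\geq2$. Section \ref{se:concl} concludes.

\medskip
\noindent{\bf Notation:} We write $\N=\{1,2,\dots\}$, and $[a:b]$ for the integers from $a$ to $b$. The norm is Euclidean and $\dist(x,\Y)=\inf_{w\in\Y}\|x-w\|$. The class $\Kinf$ consists of the continuous, strictly increasing, unbounded functions on $[0,\infty)$ that vanish at $0$. The class $\mathcal L_\N$ consists of the nonnegative sequences that decrease to $0$.

\section{Preliminaries and problem description}\label{se:prelims}
We recall the setting of \cite{SSFW26}, including a derivation of the known energy balance.

\medskip
\noindent\emph{Difference and differential representation:}
Let $H(x)=\frac12x^\top Qx$ on $\R^n$, with $Q$ symmetric positive definite. Let $J(x)$ be skew-symmetric, $R(x)$ symmetric positive semi-definite, and $b\in\R^n$. Set $J_1(x)=I-\frac12(J(x)-R(x))Q$ and $J_2(x)=2I-J_1(x)$. Since $v^\top QJ_1(x)v\geq v^\top Qv$ for all $v$, the matrix $J_1(x)$ is invertible. With $a(x)=J_1^{-1}(x)J_2(x)x$, the system is
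\begin{equation}\label{eq:sys}
x_{k+1}=f(x_k,u_k)=a(x_k)+bu_k,\qquad y_k=b^\top Qa(x_k)+\tfrac12b^\top Qb\,u_k .
\end{equation}
For $m=J_1^{-1}(x)x$ we have $a(x)+x=2m$ and $a(x)-x=(J(x)-R(x))Qm$, and so $H(a(x))-H(x)=-\|R^{1/2}(x)Qm\|^2$. Also, $H(x_{k+1})-H(a(x_k))=u_ky_k$. Hence
\begin{equation}\label{eq:balance}
H(x_{k+1})-H(x_k)=u_ky_k-\|R^{1/2}(x_k)QJ_1^{-1}(x_k)x_k\|^2 .
\end{equation}

\noindent\emph{Problem description:}
The input set $\U\subset\R$ is a compact interval with $0$ in its interior. The state set is $\X=\{x\mid H(x)\leq C\}$, where $C>0$. A \emph{path of length $L$} is a sequence $x_0,\dots,x_L$ in $\X$ generated by \eqref{eq:sys} with inputs in $\U$. By \eqref{eq:balance}, the zero input generates paths of every length from every $x\in\X$. Given $c\in\R^n$ and $y_{ref}\in\R$, the energy-optimal control problem is
\begin{equation}\label{eq:ocp}\tag{E-OCP}
V_N(x)=\inf\ \sum_{k=0}^{N-1}\big(u_ky_k+|c^\top x_k-y_{ref}|^2\big),
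\end{equation}
where the infimum is over all inputs that generate a path of length $N$ from $x_0=x$.

\begin{assumption}[Existence of minimizers]\label{as:exist}
The infimum in \eqref{eq:ocp} is attained for every $x\in\X$.
\end{assumption}

At time $k$, the MPC algorithm selects any optimal path $x_0^*,\dots,x_N^*$ from $x_0^*=x_k^{cl}$ and applies its first input. Thus $x_{k+1}^{cl}=x_1^*\in\X$, and the closed loop is defined for all times.

\medskip
\noindent\emph{Rotated cost:}
Define the rotated stage cost and its zero set by
\[
\tl(x)=\|R^{1/2}(x)QJ_1^{-1}(x)x\|^2+|c^\top x-y_{ref}|^2,\qquad \Y=\{x\in\X\mid \tl(x)=0\}.
\]
This $\Y$ is the turnpike set of \cite{SSFW26}. The \emph{rotated cost} of a path $x_0,\dots,x_L$ is $\sum_{k=0}^{L-1}\tl(x_k)$. Summing \eqref{eq:balance} shows that the optimal paths of \eqref{eq:ocp} are exactly the minimizers in
\begin{equation}\label{eq:W}
W_N(x):=V_N(x)+H(x)=\min\Big\{\sum_{k=0}^{N-1}\tl(x_k)+H(x_N)\ \Big|\ x_0,\dots,x_N\text{ is a path from }x\Big\}.
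\end{equation}

\section{Closed-loop practical stability}\label{se:main}
We first bound $W_N$ and then prove the main result, Theorem \ref{th:main}. Assumptions \ref{as:exist}, \ref{as:cont}, \ref{as:reach}, \ref{as:tube} and \ref{as:exc} are, in this order, Assumptions 2.4, 3.2, 3.4, 3.5 and 3.8 of \cite{SSFW26}. Since paths lie in $\X$, we use the neighborhoods $\B_\delta(\Y)=\{x\in\X\mid\dist(x,\Y)<\delta\}$. The assumptions with closed neighborhoods imply the versions stated here.

\begin{assumption}[Continuity]\label{as:cont}
The set $\Y$ is nonempty, and $R^{1/2}(x)QJ_1^{-1}(x)x$ depends continuously on $x$.
\end{assumption}

Then $\tl$ is continuous and $\Y$ is compact. From now on, $\alpha_l$ is any $\Kinf$ function with
\begin{equation}\label{eq:alpha}
\alpha_l(\dist(x,\Y))\leq\tl(x)\qquad\forall\,x\in\X .
\end{equation}
By \eqref{eq:balance}, this is the strict dissipation inequality that defines $\alpha_l$ in \cite{SSFW26}. To see that such a function exists, let
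\[
g(r)=\min_{x\in\X}\big(\tl(x)+\max\{0,\,r-\dist(x,\Y)\}\big),\qquad r\geq0 .
\]
This function is $1$-Lipschitz and nondecreasing, and $g(\dist(x,\Y))\leq\tl(x)$. Compactness of $\X$ makes it unbounded and positive for $r>0$. Hence $\alpha_l(r)=g(r)\,r/(1+r)$ is a possible choice.

\begin{assumption}[Reachability]\label{as:reach}
There is $M_0\in\N$ such that every $x\in\X$ is joined to $\Y$ by a path of length at most $M_0$.
\end{assumption}

\begin{assumption}[Cheap approximate forward invariance]\label{as:tube}
There are a nonincreasing function $M_1:(0,\infty)\to\N$ and a function $\beta_0:\N\to(0,\infty)$ with $\beta_0(L)/L\to0$ for which the following holds. For all $z\in\Y$, $\eta>0$ and $L\geq M_1(\eta)$, some path of length $L$ from $z$ stays in $\B_\eta(\Y)$, ends in $\Y$, and has rotated cost at most $\beta_0(L)$.
\end{assumption}

The next lemma uses only the first step of these paths.

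\begin{lemma}[Invariance and uniform bound]\label{le:bound}
Let Assumptions \ref{as:exist} and \ref{as:cont}--\ref{as:tube} hold. Then for every $z\in\Y$ there is $u\in\U$ with $f(z,u)\in\Y$. Moreover,
\begin{equation}\label{eq:K}
0\leq W_N(x)\leq K:=C+M_0\max_{\X}\tl\qquad\forall\,x\in\X,\ N\in\N .
\end{equation}
\end{lemma}
\begin{proof}
Let $z\in\Y$. By Assumption \ref{as:tube}, the continuous function $u\mapsto\dist(a(z)+bu,\Y)$ takes arbitrarily small values on the compact set $\U$. It therefore has a zero, which proves the first claim because $\Y$ is closed.

From any $x\in\X$ we can now reach $\Y$ within $M_0$ steps and stay there forever. The first $N$ steps of this trajectory have rotated cost at most $M_0\max_{\X}\tl$, and $H(x_N)\leq C$. This gives the upper bound. The lower bound holds because all terms in \eqref{eq:W} are nonnegative.
\end{proof}

For the last assumption, fix $\bar\delta>0$ and $M\in\N$.

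\begin{assumption}[Cost-controlled excursions]\label{as:exc}
There are $l_{\bar\delta}\geq0$, $\alpha_{\tl}\in\Kinf$, $\beta\in\mathcal L_\N$ and a function $\rho$ on $[0,\bar\delta]$ with $\rho(\delta)\geq\delta$ for which the following holds. For all $\delta\in(0,\bar\delta]$ and $z,w\in\B_\delta(\Y)$, some path of length $2M$ from $z$ to $w$ stays within distance $\rho(\delta)$ of $\Y$ and has rotated cost at most
\begin{equation}\label{eq:eps}
\epsilon:=l_{\bar\delta}+\alpha_{\tl}(\rho(\delta))+\beta(M).
\end{equation}
\end{assumption}

The quantities in \eqref{eq:eps} do not depend on $z$ and $w$, as is implicit in the statement of \cite[Theorem 3.9]{SSFW26}. If the assumption holds for several values of $M$, the theorem applies to each of them.

\begin{theorem}[Averaged practical stability]\label{th:main}
Let Assumptions \ref{as:exist}, \ref{as:cont}--\ref{as:tube} and \ref{as:exc} hold. Let $\delta\in(0,\bar\delta]$ and
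\begin{equation}\label{eq:N}
N>2M+\frac{2K}{\alpha_l(\delta)} .
\end{equation}
Then every MPC closed loop with horizon $N$ and $x_0^{cl}\in\X$ satisfies
\begin{equation}\label{eq:finite}
\sum_{k=0}^{P-1}\tl(x_k^{cl})\leq K+P\epsilon\qquad\forall\,P\in\N .
\end{equation}
In particular,
\begin{equation}\label{eq:main}
\limsup_{P\to\infty}\frac1P\sum_{k=0}^{P-1}\alpha_l(\dist(x_k^{cl},\Y))\leq l_{\bar\delta}+\alpha_{\tl}(\rho(\delta))+\beta(M).
\end{equation}
\end{theorem}
\begin{proof}
Let $x_0^*,\dots,x_N^*$ be the optimal path selected at time $k$. By \eqref{eq:W}, \eqref{eq:K} and \eqref{eq:N},
\[
\sum_{i=1}^{N-2M}\big(\tl(x_i^*)+\tl(x_{i+2M-1}^*)\big)\leq 2W_N(x_0^*)\leq 2K<(N-2M)\,\alpha_l(\delta).
\]
So one of the summands is smaller than $\alpha_l(\delta)$. Let $i$ be its index and put $j=i+2M-1$. By \eqref{eq:alpha}, both $x_i^*$ and $x_j^*$ lie in $\B_\delta(\Y)$.

Follow the optimal path from $x_1^*$ to $x_i^*$, then the excursion of Assumption \ref{as:exc} from $x_i^*$ to $x_j^*$, and then the optimal path from $x_j^*$ to $x_N^*$. This path starts at $x_1^*=x_{k+1}^{cl}$ and has length
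\[
(i-1)+2M+(N-j)=N .
\]
Using it as a candidate in \eqref{eq:W}, and then $\tl\geq0$, we obtain
\[
W_N(x_{k+1}^{cl})\leq\sum_{t=1}^{i-1}\tl(x_t^*)+\epsilon+\sum_{t=j}^{N-1}\tl(x_t^*)+H(x_N^*)
\leq W_N(x_k^{cl})-\tl(x_k^{cl})+\epsilon .
\]
Summing over $k\in[0:P-1]$ and using $0\leq W_N\leq K$ gives \eqref{eq:finite}. Dividing by $P$ and using \eqref{eq:alpha} gives \eqref{eq:main}.
\end{proof}

Inequality \eqref{eq:main}, for all initial states and all sufficiently large $N$, is the conclusion of \cite[Theorem 3.9]{SSFW26}. In \eqref{eq:N} the excursion length enters additively, whereas in the interval argument of \cite[Lemma 3.7]{SSFW26} it multiplies the term containing $1/\alpha_l(\delta)$. The following remark is not needed for the theorem, but covers two other readings of its setting.

\begin{remark}[Variants]\label{re:variants}
(a) After \eqref{eq:W}, the only property of the terminal term that we used is $0\leq H\leq C$ on $\X$. The proof is therefore unchanged if this term is deleted, that is, for the controller that minimizes the rotated cost alone, provided that its minimizers exist.

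(b) Suppose that Assumption \ref{as:tube} is imposed for a single radius $\eta$ only, so that the invariance argument does not apply. Concatenating the paths of Assumptions \ref{as:reach} and \ref{as:tube} gives
\[
W_N\leq K_N:=K+\max_{t\in[0:M_0]}\beta_0(N-t)\qquad\text{for }N\geq M_0+M_1(\eta).
\]
Since $K_N/N\to0$, condition \eqref{eq:N} holds with $K_N$ in place of $K$ for all large $N$. For these $N$, the proof of Theorem \ref{th:main} gives \eqref{eq:finite} with $K_N$, and hence \eqref{eq:main}.
\end{remark}

\section{Example}\label{se:example}
The minimal rotated cost is nondecreasing in the horizon, and the proof in \cite{SSFW26} relies on this monotonicity. The following linear example satisfies all the assumptions and shows that the monotonicity does not carry over to \eqref{eq:ocp}, however long the horizon. Take
\[
Q=I_2,\quad R=0,\quad J=\begin{bmatrix}0&-2\\2&0\end{bmatrix},\quad
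b=\begin{bmatrix}1\\0\end{bmatrix},\quad c=\begin{bmatrix}1\\-1\end{bmatrix},
\]
together with $y_{ref}=0$, $C=1$ and $\U=[-3,3]$. Writing $x=(p,q)$, we have
\[
f(x,u)=(u-q,\,p),\qquad \tl(x)=(p-q)^2,\qquad \Y=\{(p,p)\mid |p|\leq1\}.
\]
Every transition $(p,q)\to(r,p)$ within the disc $\X$ is possible, since it requires $|u|=|r+q|\leq2\sqrt2$.

Assumption \ref{as:exist} follows from compactness, and Assumption \ref{as:cont} is immediate. Every point of $\Y$ is a controlled steady state, which gives Assumption \ref{as:tube}. Any two states of $\X$ are joined by
\[
(p,q)\to(0,p)\to(0,0)\to(q',0)\to(p',q'),
\]
with rotated cost at most $8$, and waiting at the origin is free. This gives Assumption \ref{as:reach} with $M_0=2$. It also gives Assumption \ref{as:exc} for every $M\geq2$, with $l_{\bar\delta}=8$ and $\rho(\delta)=\delta+\sqrt2$.

Now let $N\geq2$ and $x_0=(1,1)$. A path has the form $x_k=(s_k,s_{k-1})$ with $s_0=s_{-1}=1$. The Cauchy--Schwarz inequality, applied to $1=\sum_{k=1}^{N-1}(s_{k-1}-s_k)+s_{N-1}$, bounds the objective in \eqref{eq:W} from below:
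\[
\sum_{k=1}^{N-1}(s_{k-1}-s_k)^2+\tfrac12s_{N-1}^2+\tfrac12s_N^2\geq\frac1{N+1}.
\]
Equality holds exactly when $s_k=1-k/(N+1)$ for $k\in[0:N-1]$ and $s_N=0$, and these values define a path. Thus $W_N(x_0)=1/(N+1)$ is strictly decreasing in $N$. The rotated cost of this optimal path equals $(N-1)/(N+1)^2$, which is also strictly decreasing for $N\geq3$.

In particular, the energy-optimal controller moves from $(1,1)$ to $(N/(N+1),1)\notin\Y$. The controller that minimizes the rotated cost alone stays at $(1,1)$. The two controllers differ for every $N\geq2$, and Theorem \ref{th:main} and Remark \ref{re:variants}(a) cover both once \eqref{eq:N} holds.

\section{Conclusion}\label{se:concl}
Under the assumptions of \cite{SSFW26}, averaged practical stability of energy-optimal MPC follows from a uniform bound on the optimal cost and one modification of the optimal path that preserves its length and terminal state. The argument gives the explicit horizon \eqref{eq:N} and the finite-time estimate \eqref{eq:finite}. It also shows that these assumptions force the turnpike set to be control invariant. A treatment of non-invariant sets thus requires a weaker hypothesis, such as the single-radius condition of Remark \ref{re:variants}(b), under which the averaged bound remains valid.

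\end{document}
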